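# Sharp Coverage Bounds for Percentile Confidence Ellipsoids Computed from One Regular Resampling Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attraction of the bootstrap percentile method is that one set of resamples gives a confidence region for every function of a parameter vector. Smoothing lowers the coverage error of an ellipsoidal region from $O(n^{-1})$ to $O(n^{-2})$, but the bandwidth is tuned to that region. This paper determines how much of the gain survives when one resampling distribution must serve all $d$-dimensional linear functions of a $p$-dimensional mean at a fixed nominal level. The population has an absolutely continuous component and a finite moment generating function near zero, and the error is maximized over its small exponential tilts. We call a method regular if its standardized resampling distribution is within $o(n^{-1/2})$ of the normal distribution on symmetric sets, in root mean square. One regular method has error $O(n^{-2})$ for $d=1$, $p-1$ and $p$ simultaneously. For $2\le d\le p-2$, apart from one nominal level and an explicit null set of skewness tensors, the best error of a regular method is of exact order $n^{-1}$, and we identify the optimal constant. The obstruction is John's ultrahyperbolic equation. The regularity condition is sharp: a randomized distribution within $O(n^{-1/2})$ of the normal has error $O(n^{-2})$ for every $d$.

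keywords: Bandwidth Matrix, Bootstrap Percentile Method, Confidence Distribution, Edgeworth Expansion, Minimax Coverage Error, Radon Transform.

## 1 Introduction

The percentile method (Efron, 1981) reads confidence regions directly from the distribution of the resampled estimates. Its two-sided regions have coverage error of order $n^{-1}$. This can be reduced by studentizing (Hall, 1992), by calibrating the nominal level (Beran, 1987; Loh, 1987), or by smoothing (Polansky and Schucany, 1997). Ghosh and Polansky (2014) carried the last two devices over to ellipsoidal regions. They gave a bandwidth matrix and an analytic correction of the level, each of which yields the $O(n^{-2})$ error of the percentile-$t$ method.

Let $X_1,\ldots,X_n$ be independent vectors in $\mathbb R^p$, $p\ge2$, with distribution $F$ and mean $\theta$. Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance matrix, with divisor $n$. For a $d\times p$ matrix $L$ of rank $d$ with row space $V$, put
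$$
T_V^2(\vartheta)=n(\vartheta-\bar X)'L'(L\hat\Sigma L')^{-1}L(\vartheta-\bar X).
$$
Given a resampled estimate $\theta^*$, the percentile ellipsoid for $L\theta$ is
$$
\mathcal R_V=\{L\vartheta:T_V(\vartheta)\le\hat r_V\},
$$
where $\hat r_V$ is the $\alpha$ quantile of $T_V(\theta^*)$ given the data.

The bandwidth of Ghosh and Polansky depends on $L$, so a new resampling distribution is needed for each region. It is also a scalar multiple of the covariance matrix, which leaves almost all the freedom in the bandwidth and kernel unused. We ask whether a better choice, or any other distribution for $\theta^*$, can make all the regions $\mathcal R_V$ fourth-order accurate.

The closest earlier results concern the compatibility of joint and marginal inference. For normal data, the fiducial distribution derived from Hotelling's statistic does not have the marginals derived from Student's (Geisser and Cornfield, 1963; see also Wilkinson, 1977). That conflict involves all levels together, whereas here the distribution may be tuned to one level. Datta (1996) studied priors that match coverage for several parameters, and Singh, Xie and Strawderman (2007) defined joint confidence distributions through their linear marginals. Balch, Martin and Ferson (2019) showed that a continuous data-dependent distribution gives misleadingly high probability to some sets. To our knowledge, the best attainable coverage error for marginal ellipsoids has not been determined.

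Under the assumptions of Section 2, our contributions are: $(i)$ a lower bound $\Lambda_d/n$ for every regular method, with an algebraic description of when it is positive; $(ii)$ regular methods that approach this constant, and have error $O(n^{-2})$ when $d\in\{1,p-1,p\}$; and $(iii)$ an example showing that the rate in the definition of regularity cannot be relaxed. For generic skewness and $\alpha\neq1-e^{-1}$, it follows that a regular method can be fourth-order accurate for all linear functions of the mean if and only if $p\le3$.

Section 2 gives the lower bound and Section 3 the constructions. Section 4 works out an example, Section 5 discusses the scope of the results, and Appendix A contains the proofs.

## 2 Percentile Regions for Linear Functions of a Mean Vector

Fix $\alpha\in(0,1)$. We assume throughout that:

1. $F$ has a nonzero absolutely continuous component.
2. $\int e^{t'x}F(dx)<\infty$ for all $t$ near zero.

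Let $F_\theta$ be the distribution proportional to $e^{t'x}F(dx)$ that has mean $\theta$, and let $\Sigma_\theta$ be its covariance matrix. Here $\theta$ ranges over any sufficiently small closed ball $\Theta$ about the mean of $F$. Under $P_\theta$ we write $T_V=T_V(\theta)$. If $\hat\Sigma$ is singular, which has exponentially small probability, we replace it by the identity.

Let $\mathcal G_d$ be the set of $d$-dimensional subspaces of $\mathbb R^p$, with invariant probability measure $dW$, and let $\Pi_W$ be the orthogonal projection onto $W$. Write $\Phi$ and $\phi$ for the standard normal law and density on $\mathbb R^p$. Write $G_d$, $g_d$ and $\rho_d$ for the distribution function, density and $\alpha$ quantile of the square root of a $\chi^2_d$ variable.

A *method* consists of a probability measure $\hat\nu$, the law of $y^*=\sqrt n\hat\Sigma^{-1/2}(\theta^*-\bar X)$, together with calibrated levels $\hat\alpha_1,\ldots,\hat\alpha_p\in(0,1)$. These may depend on $\alpha$, on the data and on auxiliary randomness, but not on $V$. Unless stated otherwise, $\hat\alpha_d=\alpha$. For $V\in\mathcal G_d$, the radius $\hat r_V$ is the $\hat\alpha_d$ quantile of
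$$
T_V(\theta^*)=|\Pi_{\hat V}y^*|,\qquad \hat V=\hat\Sigma^{1/2}V .
$$
The coverage error in dimension $d$ is
$$
\mathcal E_{n,d}=\sup_{\theta\in\Theta}\ \sup_{V\in\mathcal G_d}|P_\theta(T_V\le\hat r_V)-\alpha| .
$$
Define
$$
\tau_n=\sup_{B=-B}|\hat\nu(B)-\Phi(B)|+\max_d|\hat\alpha_d-\alpha|,
$$
where $B$ runs over symmetric Borel sets. A method is *regular* if
$$
\sup_{\theta\in\Theta}E_\theta\tau_n^2=o(n^{-1}). \tag{2.1}
$$
The first Edgeworth correction vanishes on symmetric sets, so the smoothed bootstrap meets this condition for a wide range of bandwidths.

**Theorem 2.1.** *Under Assumptions 1 and 2, consider the smoothed bootstrap with a normal kernel and a data-dependent bandwidth matrix $\hat H_n$. Suppose that, with probability $1-O(n^{-2})$ uniformly in $\theta$, the eigenvalues of $\hat H_n$ lie in $[n^{-k},h_n]$, where $k$ is fixed and $h_n=o(n^{-1/2})$. Then the method is regular.*

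This covers the bandwidth of Ghosh and Polansky, which is of order $n^{-1}$, whenever their positivity condition holds on $\Theta$.

Let $\kappa_{ijk}$ and $\kappa_{ijkl}$ be the cumulants of the standardized vector $\Sigma_\theta^{-1/2}(X_1-\theta)$. In an orthonormal basis whose first $d$ vectors span $W$, and with all indices at most $d$, put
$$
\beta_1(W)=\sum\kappa_{ijk}^2,\quad \beta_2(W)=\sum\kappa_{iik}\kappa_{jjk},\quad \beta_4(W)=\sum\kappa_{iijj},\quad s=\beta_1+\beta_2 .
$$
Thus $\beta_1$ and $\beta_2$ are the skewness measures of Mardia (1970) and Isogai (1983) for the projection onto $W$. Let $\nabla G_d=G_{d+2}-G_d$. The expansion of Kano (1995) and Fujikoshi (1997), rewritten for the divisor $n$, is
$$
P_\theta(T_V\le\rho_d)=\alpha+n^{-1}q_\theta(\Sigma_\theta^{1/2}V)+o(n^{-1}), \tag{2.2}
$$
where, with all differences evaluated at $\rho_d$,
$$
q_\theta=\frac{d(d+2)+s}{2}\nabla G_d+\Big\{\frac{d(d+2)-\beta_4}{4}+s\Big\}\nabla^2G_d+\frac{2\beta_1+3\beta_2}{6}\nabla^3G_d .
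$$
(The preprint of Ghosh and Polansky prints the first kurtosis coefficient of this expansion as $1/2$ in place of $1/4$. This does not affect our bounds.)

### 2.1 The Lower Bound

Let $\xi\sim\Phi$. Let $\mathcal Z_d^N$ be the space of functions $W\mapsto Eh(\Pi_W\xi)$ on $\mathcal G_d$, where $h$ is a homogeneous polynomial of degree $2N$. Up to a constant factor, $Eh(\Pi_W\xi)$ is the average of $h$ over the unit sphere of $W$, its spherical Radon transform. The spaces $\mathcal Z_d^N$ therefore contain the constants and increase with $N$. Their union $\mathcal Z_d$ is spanned by the functions $W\mapsto|\Pi_Wy|^{2k}$, with $y\in\mathbb R^p$ and $k\ge0$.

Write $\kappa(\cdot,\cdot,\cdot)$ for the trilinear form with coefficients $\kappa_{ijk}$, and let $\gamma(v)=\kappa(v,v,v)$ be the skewness in the direction $v$. The formula for normal moments gives $\beta_4\in\mathcal Z_d^2$ and $E\gamma(\Pi_W\xi)^2=6\beta_1+9\beta_2$. Hence
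$$
q_\theta-\lambda_ds\in\mathcal Z_d^3,\qquad \lambda_d=\tfrac12\nabla G_d+\nabla^2G_d=\frac{\rho_dg_d(\rho_d)}{d}\Big(\frac12-\frac{\rho_d^2}{d+2}\Big). \tag{2.3}
$$
Define
$$
\delta_d(F_\theta)=\inf_{z\in\mathcal Z_d}\ \max_{W\in\mathcal G_d}|s(W)-z(W)|,\qquad \Lambda_d=|\lambda_d|\max_{\theta\in\Theta}\delta_d(F_\theta).
$$

**Theorem 2.2.** *We have $\delta_d(F)=0$ if and only if $d\in\{1,p-1,p\}$ or, for some $u,c\in\mathbb R^p$,*
$$
\gamma(v)=(u'v)^3+(c'v)|v|^2\quad\text{for all }v. \tag{2.4}
$$
*In these cases $s\in\mathcal Z_d^3$.*

The cubics (2.4) depend on $2p$ parameters, so for $p\ge4$ they form a null set in the $\binom{p+2}{3}$-dimensional space of cubics.

**Theorem 2.3.** *Under Assumptions 1 and 2, every regular method satisfies*
$$
\liminf_{n\to\infty}n\,\mathcal E_{n,d}\ge\Lambda_d .
$$
*The bound is positive if $2\le d\le p-2$, $\rho_d^2\ne(d+2)/2$, and the skewness of $F$ is not of the form (2.4).*

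In the positive case, no bandwidth matrix, kernel or calibration that keeps the method regular can improve on the order $n^{-1}$. This holds even if the family $\{F_\theta\}$ is known.

The proof needs somewhat less than (2.1). Put $\zeta_n=\sup_{V\in\mathcal G_d}|G_d(\hat r_V)-\alpha|$, so that $\zeta_n\le\tau_n$. It suffices that $E_\theta\zeta_n^2$ and $E_\theta\zeta_n\tau_n$ be $o(n^{-1})$ uniformly in $\theta$. In particular, if $\sup_\theta E_\theta\zeta_n^2=O(n^{-2})$, then $\sup_\theta E_\theta\tau_n^2$ may tend to zero arbitrarily slowly.

## 3 Optimal Resampling Distributions

### 3.1 A Regular Method

For an integrable function $f$ on $\mathbb R^p$, write
$$
f[W](r)=\int_{|\Pi_Wy|\le r}f(y)\,dy .
$$
Fix $N\ge3$, and let $\hat q$ be $q_\theta$ with sample cumulants substituted. For each $d$, choose measurably a best uniform approximation $\hat z_d\in\mathcal Z_d^N$ to $\hat q$ on $\mathcal G_d$. Lemma A.4 constructs a smooth, compactly supported $\hat f$ with integral zero such that $\hat f[W](\rho_d)=\hat z_d(W)$ for all $d$ and all $W\in\mathcal G_d$. The method $\mathcal M_N$ draws $y^*$ from the density
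$$
\phi+n^{-1}\hat f ,
$$
or from $\phi$ if this function is negative somewhere. It requires no knowledge of $F$.

**Theorem 3.1.** *Under Assumptions 1 and 2, each $\mathcal M_N$ is regular and has $\mathcal E_{n,d}=O(n^{-2})$ for all $d\in\{1,p-1,p\}$. For every $d$, the errors of these methods satisfy*
$$
\lim_{N\to\infty}\limsup_{n\to\infty}n\,\mathcal E_{n,d}=\Lambda_d .
$$

The constant in Theorem 2.3 is therefore optimal. Moreover, the single distribution $\mathcal M_3$ gives a fourth-order accurate ellipsoid for $\theta$ and a fourth-order accurate symmetric interval for every linear combination. When $p\le3$ it is fourth-order accurate for every linear function. When $p\ge4$ the case $d=2$ prevents this for generic skewness, unless $\alpha=1-e^{-1}$.

### 3.2 A Randomized Method

A quantile is a nonlinear function of a distribution. A random perturbation of $\hat\nu$ with mean zero and size $n^{-1/2}$ therefore changes coverage at order $n^{-1}$, and the change turns out to be a product of two members of $\mathcal Z_d$. Sums of such products can cancel the term $\lambda_ds$ in (2.3).

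**Theorem 3.2.** *There is a randomized method, not depending on $F$, such that under Assumptions 1 and 2,*
$$
\sup_{\theta\in\Theta}E_\theta\tau_n^2=O(n^{-1})\qquad\text{and}\qquad\mathcal E_{n,d}=O(n^{-2}),\quad d=1,\ldots,p .
$$

Thus Theorem 2.3 becomes false if $o$ is replaced by $O$ in (2.1). The price is added noise of order $n^{-1/2}$ in the radii, whereas the radii of $\mathcal M_N$ vary only at order $n^{-1}$.

## 4 An Example

Suppose that $2\le d\le p-2$ and that the coordinates of $X_1$ are independent, with skewnesses $\gamma_i$. Then $\delta_d(F)>0$ exactly when at least two coordinates are skewed. With at most one, (2.4) holds. Conversely, if $\delta_d(F)=0$, then Equation (A.3) below gives
$$
\sum_{j<k}\gamma_j\gamma_kx_jx_k(x_jy_k-x_ky_j)^2=0
$$
for complex vectors with $x'x=x'y=y'y=0$. Changing signs of coordinates shows that each term vanishes. Taking $x=(1,1,\mathrm i,\mathrm i,0,\ldots)$ and $y=(1,-1,\mathrm i,-\mathrm i,0,\ldots)$ gives $\gamma_1\gamma_2=0$, and likewise for the other pairs.

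To see the size of the constant, take $p=4$, $d=2$ and a common skewness $\gamma_0$, and number the coordinates $0,\ldots,3$. The Plücker coordinates of a plane are $\omega_{01}=(a_1+b_1)/2$, $\omega_{23}=(a_1-b_1)/2$ and their cyclic images, where $a$ and $b$ are unit vectors in $\mathbb R^3$. Rotations of $\mathbb R^4$ rotate $a$ and $b$ independently, and $\Pi_{00}=(1+a'b)/2$. By the addition theorem, $\mathcal Z_2$ is spanned by products of spherical harmonics in $a$ and $b$ of equal degree. Using $\Pi=\omega\omega'$,
$$
\beta_1-\beta_2=-2\gamma_0^2\sum_{j<k}\Pi_{jk}\omega_{jk}^2=-\frac{\gamma_0^2}{2}\sum_{\rm cyclic}\{a_3b_2(a_1^2+b_1^2)-2a_1a_2b_1b_3\}.
$$
Since $5s=2(2\beta_1+3\beta_2)+(\beta_1-\beta_2)$, the component of $s$ orthogonal to $\mathcal Z_2$ is $-\gamma_0^2\Psi/10$, where
$$
\Psi=\sum_{\rm cyclic}a_3b_2\big(a_1^2+b_1^2-\tfrac25\big).
$$
Its mean square is $16/525$. Also $|\Psi|\le1$, by the Cauchy–Schwarz inequality and $\sum_{\rm cyclic}a_3^2(a_1^2-\frac15)^2\le\frac14$. Therefore
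$$
\frac{2\gamma_0^2}{25\sqrt{21}}\le\delta_2(F)\le\frac{\gamma_0^2}{10}.
$$
For exponential coordinates, $\gamma_0=2$ under every tilt, and at $\alpha=0.9$ we obtain $0.010\le\Lambda_2\le0.060$. By (2.2), the uncorrected choice $\hat\nu=\Phi$ has error about $2.64/n$ for a pair of coordinates. In this example a regular method can remove more than 97% of the leading error, but none can remove all of it.

## 5 Discussion

For one region, smoothing makes the percentile method as accurate in order as the percentile-$t$ method. For the family of all linear functions, and within regular methods, this equivalence generically fails from dimension four onward. The percentile-$t$ method escapes the bound because it keeps a covariance matrix with each resample, so it is not based on a distribution for $\theta^*$ alone. The lower bound does not use the origin of $\hat\nu$, and applies equally to posterior and confidence distributions satisfying (2.1).

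The results concern ellipsoids with center $L\bar X$ and shape $L\hat\Sigma L'$. The lower bound takes a supremum over all subspaces of a given dimension and makes no claim about a prescribed finite list. The optimal distributions are reweighted normal laws, and we do not claim that they arise from kernel smoothing of the individual observations.

## A Proofs

The proofs use four lemmas. Constants $C$ do not depend on $n$, $\theta$ or $V$.

Let $Z_i$ be the vector of all monomials of degrees one to four in $X_i$. Put $\mu_\theta=E_\theta Z_1$ and $\varepsilon=n^{-1/2}$. All moments are bounded on $\Theta$, so $|\bar Z-\mu_\theta|\le n^{-1/4}$ with probability $1-O(n^{-2})$.

**Lemma A.1.** *Let $R(t,z)$ be smooth on a fixed neighborhood of $\{0\}\times\{\mu_\theta:\theta\in\Theta\}$, with $R(0,z)=\rho_d$. Let $\sigma$ be a fair random sign independent of the data. Then*
$$
P_\theta\{T_V\le R(\sigma\varepsilon,\bar Z)\}=E\,G_d\{R(\sigma\varepsilon,\mu_\theta)\}+n^{-1}q_\theta(\Sigma_\theta^{1/2}V)+O(n^{-2}).
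$$
*This holds uniformly in $\theta$ and $V\in\mathcal G_d$, and over families of $R$ with uniformly bounded derivatives of each order.*

*Proof.* All the $F_\theta$ dominate one nonzero absolutely continuous measure. Hence $Z_1$ satisfies Cramér's condition and has a nonsingular covariance matrix, uniformly in $\theta$ (Bhattacharya and Ghosh, 1978, Lemma 2.2).

We use the Edgeworth expansion of Bhattacharya and Rao (1976, Theorem 20.1), in the uniform form of Song (2019, Theorem 2.1). For Borel sets $B$, the probability that $\sqrt n(\bar Z-\mu_\theta)\in B$ differs from $\int_B\psi(\varepsilon,v)\,dv$ by at most $C\varepsilon^4$ plus $C$ times the normal measure of the $C\varepsilon^4$-neighborhood of $\partial B$. Here $\psi$ is the limiting normal density times $1+\sum_{j\le3}\varepsilon^jp_j(v)$, and the polynomial $p_j$ has the parity of $j$.

Write $T_V=|\varepsilon^{-1}A(\mu_\theta+\varepsilon v)|$, where $A$ is the smooth function giving the studentized mean of $LX$. It vanishes at $\mu_\theta$ and its derivative has rank $d$. We must integrate $\psi$ over
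$$
|\varepsilon^{-1}A(\mu_\theta+\varepsilon v)|\le R(\sigma\varepsilon,\mu_\theta+\varepsilon v),
$$
and may restrict attention to $|v|\le\log n$. There the map $v\mapsto\varepsilon^{-1}A/R$ is a small smooth perturbation of a linear map of rank $d$. The change of variables of Bhattacharya and Ghosh (1978, Lemma 2.1) shows that the boundary term is $O(\varepsilon^4)$, and expands the integral in powers of $\varepsilon$ with remainder $O(\varepsilon^4)$. The constants involve only moments and derivatives that are bounded by compactness.

The integrand is unchanged by $(\varepsilon,v,\sigma)\mapsto(-\varepsilon,-v,-\sigma)$. After averaging over $\sigma$, the terms in $\varepsilon$ and $\varepsilon^3$ therefore vanish. To find the term in $\varepsilon^2$, write
$$
R(\sigma\varepsilon,\mu_\theta+\varepsilon v)=R(\sigma\varepsilon,\mu_\theta)+\sigma\varepsilon^2l(v)+O\{\varepsilon^3(1+|v|^2)\},
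$$
with $l$ linear. At order $\varepsilon^2$ the middle term contributes a multiple of $\sigma$, which averages to zero. The nonrandom radius $r=R(\sigma\varepsilon,\mu_\theta)=\rho_d+O(\varepsilon)$ gives $G_d(r)+\varepsilon^2q_\theta+O(\varepsilon^3)$, the coefficient being identified by (2.2). Both sides of the claim thus have even expansions that agree through $\varepsilon^2$. ∎

**Lemma A.2.** *Let $2\le d\le p-2$, and let $m$ be a bounded function on $\mathcal G_d$ orthogonal to $\mathcal Z_d$. Let $\nu$ be any probability measure, and let $r_W$ be the $\alpha'$ quantile of $|\Pi_Wy|$ under $\nu$, for any $\alpha'\in(0,1)$. Put $\zeta=\sup_W|G_d(r_W)-\alpha|$ and $\tau=\sup_{B=-B}|\nu(B)-\Phi(B)|$. Then*
$$
\Big|\int m(W)\{G_d(r_W)-\alpha\}\,dW\Big|\le C\zeta\tau ,
$$
*where $C$ depends only on $m$, $p$ and $\alpha$.*

*Proof.* For fixed $y$, the image of $m\,dW$ under $W\mapsto|\Pi_Wy|^2$ has compact support and vanishing moments. Hence $m$ is orthogonal to every bounded function of $|\Pi_Wy|$.

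Let $\varphi_W(y)$ be one if $|\Pi_Wy|<r_W$ and zero if $|\Pi_Wy|>r_W$. On the boundary give it a constant value in $[0,1]$ for which $\int\varphi_W\,d\nu=\alpha'$. Define the even function
$$
k(y)=\int m(W)\varphi_W(y)\,dW=\int m(W)\big[\varphi_W(y)-1\{|\Pi_Wy|\le\rho_d\}\big]dW .
$$
Since $\int m=0$, we have $\int k\,d\nu=0$, while $\int k\,d\Phi$ is the integral to be bounded. Its absolute value is therefore at most $2\tau\sup|k|$.

It remains to show that $|k|\le C\zeta$. As $k$ is bounded, we may assume that $\zeta$ is small, so that $|r_W-\rho_d|\le C\zeta\le\rho_d/2$. Then $k(y)=0$ for $|y|<\rho_d/2$. For other $y$, the bracket vanishes unless $|\Pi_Wy|/|y|$ lies in a given interval of length $C\zeta$. The square of this ratio has the beta distribution with parameters $d/2$ and $(p-d)/2$. Since $p-d\ge2$, the ratio has a bounded density, and the bound follows. ∎

The next lemma uses the familiar device of averaging coverage over a smooth prior; compare Bickel and Ghosh (1990).

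**Lemma A.3.** *Let $w$ be Lipschitz with support in a compact set $K$ interior to $\Theta$. Let $\hat r\ge0$ be any statistic, possibly randomized, and put $\zeta=G_d(\hat r)-\alpha$. Then*
$$
\Big|\int w(\theta)\{P_\theta(T_V\le\hat r)-P_\theta(T_V\le\rho_d)-E_\theta\zeta\}\,d\theta\Big|\le C\varepsilon\sup_\theta(E_\theta\zeta^2)^{1/2}+Cn^{-2}.
$$
*The constant does not depend on $\hat r$, and depends on $w$ only through $K$ and its Lipschitz constant.*

*Proof.* Put $y=\sqrt n\hat\Sigma^{-1/2}(\theta-\bar X)$ and
$$
D(y)=1\{|\Pi_{\hat V}y|\le\hat r\}-1\{|\Pi_{\hat V}y|\le\rho_d\}-\zeta .
$$
The integral equals $E_F\int w(\theta)\ell_\theta D(y)\,d\theta$, where $\ell_\theta=dF_\theta^n/dF^n$. For fixed data,
$$
\int D\phi=0,\qquad\int|D|(1+|y|^3)\phi\le C|\zeta| . \tag{A.1}
$$
Indeed, the set between the two cylinders has normal measure $|\zeta|$, and the conditional mean of $|y|^3$ on it is at most that on $\{|\Pi_{\hat V}y|\ge\rho_d\}$.

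Choose a closed ball $\Theta'$ interior to $\Theta$ with $K$ in its interior. Let $\Omega$ be the event that $\bar X\in\Theta'$ and $M=1+\sqrt n\|\hat\Sigma-\Sigma_{\bar X}\|\le n^{1/8}$. Let $B=\{\theta:|y|\le n^{1/8}\}$. By Markov's inequality with high moments, restricting the integral to $\Omega$ and $B$ changes it by $O(n^{-2})$. On $\Omega$ we have $B\subset\Theta$ for large $n$.

The gradient of $\log\ell_\theta$ is $n\Sigma_\theta^{-1}(\bar X-\theta)$. Hence, on $\Omega$ and for $\theta\in B$,
$$
\log(\ell_\theta/\ell_{\bar X})=-|y|^2/2+O\{\varepsilon(M|y|^2+|y|^3)\},
$$
where the remainder is uniformly small. It follows that
$$
w(\theta)\ell_\theta=\ell_{\bar X}e^{-|y|^2/2}\big[w(\bar X)+O\{\varepsilon M(1+|y|^3)\}\big].
$$
The map $\theta\mapsto y$ is affine, so (A.1) gives
$$
\Big|\int_Bw(\theta)\ell_\theta D(y)\,d\theta\Big|\le C(\varepsilon M|\zeta|+n^{-2})\int_B\ell_\theta\,d\theta .
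$$
The $F$-expectation of the right side over $\Omega$ is at most $C\int_\Theta\{\varepsilon E_\theta(1_\Omega M|\zeta|)+n^{-2}\}\,d\theta$. Since $E_\theta(1_\Omega M^2)\le C$, the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A.4.** *Let $N\ge1$ and $z_d,\tilde z_d\in\mathcal Z_d^N$ for $d=1,\ldots,p$. There is $f\in C_c^\infty(\mathbb R^p)$, depending linearly on these functions, such that $\int f=0$ and*
$$
f[W](\rho_d)=z_d(W),\qquad f[W]'(\rho_d)=\tilde z_d(W)
$$
*for all $d$ and all $W\in\mathcal G_d$.*

*Proof.* Let $u\in C_c^\infty$ be radial and let $h$ be homogeneous of degree $2N$, with average $\bar h(W)$ over the unit sphere of $W$. Integrating out $W^\perp$ and averaging over the rotations of $W$ gives
$$
\{h(\partial)u\}[W](r)=\bar h(W)U(r),\qquad U(r)=(\Delta^Nu)[W](r), \tag{A.2}
$$
where $\Delta$ is the Laplacian. The function $U$ depends on $W$ only through $d$.

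Note that $\rho_1<\cdots<\rho_p$, and set $\rho_{p+1}=\rho_p+1$. We claim that $(U(\rho_d),U'(\rho_d))$ takes every value in $\mathbb R^2$ as $u$ ranges over radial functions supported in $\{|y|<\rho_{d+1}\}$. Otherwise $aU(\rho_d)+b\rho_dU'(\rho_d)=0$ for all such $u$, with $(a,b)\ne(0,0)$. Take a radial $u\ge0$ that is positive exactly on the open unit ball, and apply this relation to its dilations. We obtain $aU(r)+brU'(r)=0$ for $\rho_d/\rho_{d+1}<r<1$. Since $U=0$ for $r\ge1$, it follows that $U=0$ for $r>\rho_d/\rho_{d+1}$.

In that range the marginal $u_W$ of $u$ on $W$ therefore solves $\Delta^Nu_W=0$, a linear ordinary differential equation in $r$. It vanishes for $r\ge1$, hence throughout the range. This contradicts $u_W>0$ for $r<1$ and proves the claim.

Now treat $d=p,p-1,\ldots,1$ in turn. By (A.2), the terms already chosen contribute members of $\mathcal Z_d^N$ to the value and derivative at $\rho_d$. By the claim, we can correct both by adding $h_1(\partial)u_1+h_2(\partial)u_2$, with fixed $u_1,u_2$ supported in $\{|y|<\rho_{d+1}\}$ and with $h_1,h_2$ chosen linearly. The new terms have integral zero and are supported inside every cylinder of radius $\rho_{d'}$, $d'>d$. They therefore leave the earlier conditions intact. ∎

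**Proof of Theorem 2.1.** Let $\nu_0$ be the unsmoothed bootstrap law of $y^*$. Fix a large $J$. Outside an event of probability $O(n^{-2})$, $\nu_0$ differs by at most $Cn^{-J}$ on convex sets from an empirical Edgeworth expansion $\nu_1$ with bounded coefficients (Hall, 1992, Section 5.2; Song, 2019, Theorem 3.1).

We have $\hat\nu=\nu_0*N(0,K)$ with $K=\hat\Sigma^{-1/2}\hat H_n\hat\Sigma^{-1/2}$. The density of $N(0,K)$ is a mixture of indicators of ellipsoids with total weight at most $Cn^{kp/2}$. The densities of $\hat\nu$ and $\nu_1*N(0,K)$ thus differ by at most $Cn^{kp/2-J}$. Both measures have variation $O(n^{-2})$ outside $\{|y|\le n\}$, by Chebyshev's inequality. For large $J$ their total variation distance is therefore $O(n^{-2})$.

By Taylor's formula, convolution with $N(0,K)$ changes $\nu_1$ by at most $Ch_n$ in total variation. On symmetric sets $\nu_1-\Phi=O(n^{-1})$. Hence $\tau_n\le C(h_n+n^{-1})$ with probability $1-O(n^{-2})$, which gives (2.1). ∎

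**Proof of Theorem 2.2.** Since $3s=\beta_1+(2\beta_1+3\beta_2)$, it suffices to consider $\beta_1$, a cubic polynomial in $\Pi_W$.

*Sufficiency.* For $d=p$ the function $\beta_1$ is constant. For $d=1$ it is an even polynomial of degree at most six in a unit vector spanning $W$, so it lies in $\mathcal Z_1^3$. For $d=p-1\geq 2$ it is such a polynomial in the unit normal to $W$. Averaging over equators multiplies each spherical harmonic of even degree by a nonzero constant (Groemer, 1996, Section 3.4), so again $\beta_1\in\mathcal Z_d^3$. Under (2.4),
$$
\beta_1(W)=|\Pi_Wu|^6+2|\Pi_Wu|^2u'\Pi_Wc+\tfrac{d+2}{3}|\Pi_Wc|^2 .
$$
These terms are multiples of $Eh(\Pi_W\xi)$ for $h(v)=(u'v)^6$, $(u'v)^3c'v$ and $(c'v)^2$.

*Necessity.* Let $2\le d\le p-2$ and $\delta_d(F)=0$. Fix an orthonormal basis $e_1,\ldots,e_p$, and put $a=d+1$, $b=d+2$. For a matrix $\Gamma$ with rows indexed by $d+1,\ldots,p$ and columns by $1,\ldots,d$, let $W_\Gamma=\{(t,\Gamma t):t\in\mathbb R^d\}$. If $z\in\mathcal Z_d$, then
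$$
\det(I+\Gamma'\Gamma)^{-1/2}z(W_\Gamma)=\int_{\mathbb R^d}H(t,\Gamma t)\,dt,
$$
where $H$ is a polynomial times $\phi$. Differentiation under the integral shows that this function is annihilated by
$$
\Box=\frac{\partial^2}{\partial\Gamma_{a1}\partial\Gamma_{b2}}-\frac{\partial^2}{\partial\Gamma_{a2}\partial\Gamma_{b1}} .
$$
This is the equation of John (1938); see Grinberg (1985) for Grassmannians. It passes to uniform limits in the sense of distributions, and so holds with the smooth function $\beta_1$ in place of $z$.

We evaluate it at $\Gamma=0$, where
$$
\Pi_{W_\Gamma}=\begin{pmatrix}I-\Gamma'\Gamma&\Gamma'\\ \Gamma&\Gamma\Gamma'\end{pmatrix}+O(\|\Gamma\|^3).
$$
Neither $\Gamma'\Gamma$ nor $\Gamma\Gamma'$ contains $\Gamma_{a1}\Gamma_{b2}$ or $\Gamma_{a2}\Gamma_{b1}$, so only the off-diagonal blocks contribute. Substituting in $\beta_1=\sum\kappa_{ijk}\kappa_{lmr}\Pi_{il}\Pi_{jm}\Pi_{kr}$ gives
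$$
12\sum_{k\le d}(\kappa_{1bk}\kappa_{2ak}-\kappa_{1ak}\kappa_{2bk})=0
$$
in every orthonormal basis.

Put $x=e_1+\mathrm ie_a$ and $y=e_2+\mathrm ie_b$. Rotate the basis so that these vectors become $e^{\mathrm i\varphi}x$ and $e^{\mathrm i\psi}y$, and take the coefficient of $e^{4\mathrm i\varphi+2\mathrm i\psi}$. Only $k=1$ contributes, and we obtain
$$
\kappa(x,x,x)\,\kappa(x,y,y)=\kappa(x,x,y)^2 . \tag{A.3}
$$
This identity is preserved by rescaling and by $y\mapsto y+tx$. Any linearly independent $x,y\in\mathbb C^p$ with $x'x=x'y=y'y=0$ can be reduced in this way to a pair with orthonormal real and imaginary parts. Hence (A.3) holds for all such pairs.

Consider the irreducible cone $x'x=0$ in $\mathbb C^p$. If $\gamma$ vanishes on it, then $x'x$ divides $\gamma$, and (2.4) holds with $u=0$. Otherwise, choose complex linear coordinates $(x_0,z,x_\infty)$, with $z\in\mathbb C^{p-2}$, in which $x'x=z'z-x_0x_\infty$. Put $x(z)=(1,z,z'z)$, and let $f(z)=\gamma\{x(z)\}^{1/3}$ on a small ball where $\gamma\{x(z)\}\ne0$.

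If $v'v=0$, then $t\mapsto x(z+tv)$ is a straight line in the cone, and (A.3) says that $f$ has zero second derivative in the direction $v$. The Hessian of $f$ is therefore $\mu(z)I$ for a scalar function $\mu$. Since $p-2\ge2$, for each $j$ we can choose $k\ne j$ and find $\partial_j\mu=\partial_k(\partial_k\partial_jf)=0$. Thus $f$ is a linear combination of $1$, the coordinates of $z$, and $z'z$. In other words, $f(z)=u'x(z)$ for some $u\in\mathbb C^p$.

It follows that $x'x$ divides $\gamma(x)-(u'x)^3$. Since $\gamma$ is real, $x'x$ also divides $(u'x)^3-(\bar u'x)^3$, which is a product of linear forms. One of those forms must be zero, so $u=\omega\bar u$ with $\omega^3=1$. The vector $\omega u$ is real and gives the same cube, which proves (2.4). ∎

**Proof of Theorem 2.3.** By Theorem 2.2 we may assume $2\le d\le p-2$. Fix an interior point $\theta_1$ of $\Theta$ and a number $\lambda<|\lambda_d|\delta_d(F_{\theta_1})$. By (2.3) and the Hahn–Banach theorem, there is a signed measure on $\mathcal G_d$ of variation at most one that annihilates $\mathcal Z_d$ and gives $q_{\theta_1}$ an integral greater than $\lambda$.

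Convolve this measure with a smooth approximate identity on the rotation group. Since $\mathcal Z_d$ is rotation invariant, we obtain a smooth function $m$ orthogonal to $\mathcal Z_d$, with $\int|m|\le1$ and $\int mq_{\theta_1}>\lambda$. Choose a smooth probability density $\pi$, supported in the interior of $\Theta$ and so near $\theta_1$ that $\int mq_\theta>\lambda$ on its support.

For positive definite $S$, define $m_S$ by requiring that, for all bounded $f$,
$$
\int f(S^{1/2}V)m_S(V)\,dV=\int f(W)m(W)\,dW .
$$
Then $m_S(V)$ is smooth in $(S,V)$ and $\int|m_S|\le1$. Consequently $\int|m_S-m_{\Sigma_\theta}|\le C\|S-\Sigma_\theta\|$ for every $S$.

Put $\zeta_V=G_d(\hat r_V)-\alpha$. Open and closed cylinders are symmetric sets, so $|\zeta_V|\le\zeta_n\le\tau_n$. Apply Lemma A.3 with $w(\theta)=\pi(\theta)m_{\Sigma_\theta}(V)$, apply Lemma A.1 with $R=\rho_d$, and integrate over $V$. By (2.1),
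$$
\begin{aligned}
\mathcal E_{n,d}&\ge\iint\pi(\theta)m_{\Sigma_\theta}(V)\{P_\theta(T_V\le\hat r_V)-\alpha\}\,dV\,d\theta\\
&\ge\frac\lambda n+\int\pi(\theta)\,E_\theta\Big\{\int m_{\Sigma_\theta}(V)\zeta_V\,dV\Big\}d\theta+o(n^{-1}).
\end{aligned}
$$
Replacing $m_{\Sigma_\theta}$ by $m_{\hat\Sigma}$ and applying Lemma A.2 to $\hat\nu$ gives
$$
\Big|\int m_{\Sigma_\theta}(V)\zeta_V\,dV\Big|\le C\zeta_n\tau_n+C\zeta_n\|\hat\Sigma-\Sigma_\theta\| .
$$
The expectation of the right side is $o(n^{-1})$, by (2.1) and the Cauchy–Schwarz inequality. Hence $\liminf n\mathcal E_{n,d}\ge\lambda$. Since $\delta_d(F_\theta)$ is continuous in $\theta$, we can take $\lambda$ arbitrarily close to $\Lambda_d$. Positivity follows from (2.3) and Theorem 2.2. ∎

**Proof of Theorem 3.1.** On the event $|\bar Z-\mu_\theta|\le n^{-1/4}$, the function $\hat f$ stays in a bounded subset of a fixed finite-dimensional subspace of $C_c^\infty$. For large $n$ the density is then positive and $\tau_n\le C/n$, so the method is regular. On the same event $\hat r_V=\rho_d+O(n^{-1})$, and the quantile equation gives
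$$
G_d(\hat r_V)=\alpha-n^{-1}\hat z_d(\hat V)+O(n^{-2}).
$$
If $d\in\{1,p-1,p\}$, put $\eta=0$; then $\hat z_d=\hat q$ by (2.3) and Theorem 2.2. Otherwise, let $\eta$ be any number exceeding
$$
\Lambda_d^N=\max_{\theta\in\Theta}\ \min_{z\in\mathcal Z_d^N}\|q_\theta-z\|_\infty .
$$
In both cases, for large $n$ the radius $\hat r_V$ lies between the two values
$$
R_\pm(\varepsilon,\bar Z)=G_d^{-1}\{\alpha-\varepsilon^2\hat q(\hat V)\pm(\eta\varepsilon^2+C\varepsilon^4)\}.
$$
These are smooth in $(\varepsilon,\bar Z)$ and even in $\varepsilon$. Lemma A.1 therefore gives $\mathcal E_{n,d}\le\eta/n+O(n^{-2})$. Finally, $\Lambda_d^N\downarrow\Lambda_d$ by Dini's theorem, and Theorem 2.3 supplies the reverse inequality. ∎

**Proof of Theorem 3.2.** Let $h_k(v)=\kappa(e_k,v,v)$. The formula for normal moments gives
$$
2\beta_1+\beta_2=\sum_{k,l=1}^p(\Pi_W)_{kl}\,E\{h_k(\Pi_W\xi)h_l(\Pi_W\xi)\},
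$$
and both factors in each term belong to $\mathcal Z_d^3$. Since $4s=(2\beta_1+\beta_2)+(2\beta_1+3\beta_2)$, Equation (2.3) yields, on each $\mathcal G_d$,
$$
q_\theta=z_{0,d}+\sum_{j=1}^{p^2}z_{j,d}\,\tilde z_{j,d}. \tag{A.4}
$$
All the functions on the right lie in $\mathcal Z_d^3$ and are polynomials in the cumulants. By Lemma A.4 there are $f_0,\ldots,f_{p^2}$, also polynomial in the cumulants, such that for all $d$ and $j\ge1$,
$$
f_0[W](\rho_d)=z_{0,d},\qquad f_j[W](\rho_d)=z_{j,d},\qquad f_j[W]'(\rho_d)=-p^2g_d(\rho_d)\tilde z_{j,d}.
$$
Substitute sample cumulants to obtain $\hat f_j$. Independently of the data, draw one fair sign $\sigma$ and one index $j$ uniformly from $\{1,\ldots,p^2\}$. Let $\hat\nu$ have density
$$
\phi+\sigma\varepsilon\hat f_j+\varepsilon^2\hat f_0 ,
$$
or $\phi$ if this is negative somewhere. When $|\bar Z-\mu_\theta|\le n^{-1/4}$ and $n$ is large, the density is positive and $\tau_n\le C\varepsilon$. Hence $\sup_\theta E_\theta\tau_n^2=O(n^{-1})$.

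On that event $\hat r_V=R_j(\sigma\varepsilon,\bar Z)$, where $r=R_j(t,\bar Z)$ solves
$$
G_d(r)+t\hat f_j[\hat V](r)+t^2\hat f_0[\hat V](r)=\alpha .
$$
By the implicit function theorem, $R_j$ satisfies the conditions of Lemma A.1. Evaluate all functions of $W$ at $\Sigma_\theta^{1/2}V$. Then $R_j(t,\mu_\theta)=\rho_d-tz_{j,d}/g_d(\rho_d)+O(t^2)$, and so
$$
G_d\{R_j(t,\mu_\theta)\}=\alpha-tz_{j,d}-t^2(z_{0,d}+p^2z_{j,d}\tilde z_{j,d})+c_jt^3+O(t^4),
$$
where $c_j$ does not depend on $t$. Set $t=\sigma\varepsilon$ and average over $\sigma$ and $j$. The odd powers cancel, and by (A.4) the result is $\alpha-n^{-1}q_\theta+O(n^{-2})$. Lemma A.1 now gives coverage $\alpha+O(n^{-2})$, uniformly in $\theta$ and $V$. ∎
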